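# Minimum Energy Designs Near the Product Criterion: A Threshold for Convergence to the Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum energy design (MED) represents a density by $n$ points that maximize a weighted separation distance. Separation is measured by the power mean of order $s$ of the coordinate differences, and a small $s$ gives better projections. These designs are known to converge to the target distribution for each fixed $s>0$. We prove, in every dimension, that convergence persists when $s=s_n$ tends to zero, provided that $s_n(\log n)^2\to\infty$. This holds for all Riemann integrable densities and all asymptotically optimal designs. In dimensions two through ten, the order $(\log n)^{-2}$ cannot be improved: for an explicit positive analytic density, convergence fails whenever $s_n(\log n)^2$ stays below a positive constant. In particular, it fails for the product criterion $s=0$. We also identify two guarantees that remain valid at $s=0$.

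## 1 Introduction

A deterministic sample can stand in for a random one only if it has the right distribution. For minimum energy designs (Joseph, Dasgupta, Tuo and Wu 2015), the justification is a limit theorem: as the design grows, its empirical distribution approaches the target. Designs based on Euclidean distance, however, can have poor projections. Joseph, Wang, Gu, Lyu and Tuo (2019) therefore replaced that distance by a power mean of order $s$. At $s=0$, their criterion involves the product of the coordinate differences, as in the maximum projection (MaxPro) designs of Joseph, Gul and Ba (2015).

Theorem 1 of Joseph et al. (2019) proves convergence for every fixed $s\in(0,\infty)$. It assumes a Lipschitz charge function and an exactly optimal design of "smallest index." The limit does not depend on $s$, so one would expect the same limit at $s=0$. This expectation is false. For illustration, take a uniform density on the square and add a narrow Cauchy peak carrying a tenth of the mass. We will see that large optimal designs with $s=0$ put fewer than 8% of their points on the peak. This raises the question of how small $s$ can be for a given $n$.

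The closest related theory is that of weighted best packing. Borodachov, Hardin and Saff (2008) obtained the limiting distribution for Euclidean distance on rectifiable sets. Hardin, Saff and Vlasiuk (2020) developed a general framework for short-range interactions, allowing any fixed norm. These arguments divide the domain into cells and use the fact that different cells barely interact. We borrow this subdivision, and for fixed $s>0$ our proof is an adaptation of it. Near $s=0$ the short-range property is lost, because distant points interact strongly when they almost share a coordinate. To our knowledge, the limiting distribution has not been studied in this regime.

More is known about the unweighted product criterion. Lattices from totally real number fields attain its optimal order; see Broucke, Matolcsi and Révész (2026) for a recent account. The optimal planar constant goes back to N. E. Smith, with a short proof by Boshernitzan and Delecroix (2017). Vořechovský and Mašek (2026) report nonuniformity of MaxPro designs of fixed size. The effect found here is different, since it is caused by the weights and does not vanish as $n$ grows.

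Section 2 sets up the criterion, and Section 3 states the convergence theorem. Section 4 describes what fails and what survives below the threshold. Section 5 works out an example, and Section 6 lists the remaining questions. All proofs are in the Supplementary Materials at the end of the article.

## 2 Minimum Energy Designs

Let $\mathcal X=[0,1]^p$ with $p\ge2$. A *target* is a bounded Riemann integrable function $f\ge0$ on $\mathcal X$ with $I=\int f>0$. Let $\mathcal P$ be the distribution with density $f/I$. For $u\in\mathbb R^p$ and $0<s<\infty$, put

$$
H_s(u)=\Big(\frac1p\sum_{l=1}^p|u_l|^s\Big)^{p/s},\qquad H_0(u)=\prod_{l=1}^p|u_l|,\qquad H_\infty(u)=\max_l|u_l|^p .
$$

The function $H_s(u)$ is homogeneous of degree $p$ in $u$, nondecreasing in $s$, and jointly continuous on $[0,\infty]\times\mathbb R^p$. An MED is a design $D=\{x_1,\dots,x_n\}\subset\mathcal X$ that maximizes

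$$
\delta_s(D)=\min_{i\ne j}\sqrt{f(x_i)f(x_j)}\;H_s(x_i-x_j). \tag{1}
$$

This is the $p$th power of the criterion of Joseph et al. (2019), whose charge function is $q=f^{-1/(2p)}$. Every positive Lipschitz $q$ gives a target in our sense.

Let $\delta^*_{n,s}$ be the supremum of (1) over $n$-point designs. Given exponents $s_n$, we call a sequence of $n$-point designs $D_n$ an *asymptotic MED* if $\delta_{s_n}(D_n)/\delta^*_{n,s_n}\to1$. Every sequence of exact MEDs qualifies. We write $\mathcal P_n$ for the empirical distribution of $D_n$.

Call a set *$(s,h)$-separated* if $H_s(x-y)\ge h$ for all distinct points $x,y$ in it. Let $N_s(L)$ be the largest size of an $(s,1)$-separated subset of $[0,L]^p$, and define the packing constant

$$
\Delta_s=\inf_{L>0}N_s(L)/L^p .
$$

It lies in $(0,1]$ by Lemma 1 below. For $p=2$, the result of Smith gives $\Delta_0=1/\sqrt5$ (Boshernitzan and Delecroix 2017, Theorem 15), although our proofs do not need this.

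## 3 CONVERGENCE WITH A VANISHING EXPONENT

Neighboring design points are at a distance $r$ of order $n^{-1/p}$. The excluded region $\{H_s<r^p\}$ around a point reaches a distance $p^{1/s}r$ along each axis. It therefore spans the whole cube once $s$ falls below about $p\log p/\log n$. The following theorem shows that convergence continues well past this point.

**Theorem 1.** *Let $f$ be a target and let $s_n\in(0,\infty]$. Suppose that either*

*(a) $s_n(\log n)^2\to\infty$, or*

*(b) $p=2$, $\inf f>0$, and $\liminf s_n(\log n)^2>4\log(18\sup f/\inf f)$.*

*Then $\mathcal P_n$ converges weakly to $\mathcal P$ for every asymptotic MED. If in addition $s_n\to s\in[0,\infty]$, then $n\delta^*_{n,s_n}\to\Delta_sI$.*

A constant sequence $s_n$ gives the theorem of Joseph et al. (2019) without its Lipschitz, exact optimality and index conditions. Since $f$ may vanish or jump, part (a) also covers their Mahalanobis version of the criterion with a fixed covariance matrix. One changes variables linearly and extends $f$ by zero to a cube.

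The new step in the proof is a way to join packings of different cells. We cut each axis into very short intervals and reserve a separate slot in every interval for each cell. Compressing each cell's coordinates into its own slots removes all conflicts between cells. Within a cell, the compression matters only for pairs with one exceptionally small coordinate difference. For such pairs, condition (a) makes $H_{s_n}$ much larger than $H_0$, and this pays for the compression.

## 4 LIMITATIONS OF THE PRODUCT CRITERION

The scale $(\log n)^{-2}$ is where the product criterion takes over. In every dimension, if $s_n(\log n)^2\to0$, then the asymptotic MEDs for $s_n$ are exactly those for $s=0$; see Lemma 3. We now show that they can have the wrong distribution.

### 4.1 Peaked Distributions

Consider a flat background with one Cauchy peak,

$$
f(x)=1+a\,g(x),\qquad g(x)=\prod_{l=1}^p\frac{\sigma}{\pi\{\sigma^2+(x_l-1/2)^2\}}, \tag{2}
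$$

where $a>0$ and $0<\sigma<1/3$. Let $B=\{x:\max_l|x_l-1/2|\le\sigma^{2/3}\}$. This target is positive and analytic, so its charge function is Lipschitz.

When a Cauchy coordinate is transformed to a uniform one, its factor in the product criterion becomes the length of a chord of a circle. Chords are shorter than arcs, and as a result the peak holds fewer points per unit mass than the background. To quantify this, define for integers $k\ge2$

$$
U_{p,k}=\Big(\prod_{j=1}^{k-1}j!\Big)^{2/\{k(k-1)\}}\Big(\frac{k^{1/(k-1)}}{2\pi}\Big)^{p-1}.
$$

For each $p$ in Table 1, there is a totally real number field $F$ of degree $p$ with the listed discriminant (Voight 2008, Section 4). Using that field and the listed $k$, set

$$
\rho_p=U_{p,k}\sqrt{\operatorname{disc}F},\qquad \lambda_p=\frac{2p}{p-1}\log\frac1{\rho_p}.
$$

The table shows that $\rho_p<1$. For example, $\rho_2=\sqrt5/\pi$.

**Table 1.** Constants in Theorem 2. The last column is rounded down.

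| $p$ | $\operatorname{disc}F$ | $k$ | $-\log U_{p,k}$ | $\frac12\log\operatorname{disc}F$ | $\lambda_p$ |
|---|---|---|---|---|---|
| 2 | 5 | 2 | 1.1447 | 0.8047 | 1.36 |
| 3 | 49 | 3 | 2.3461 | 1.9459 | 1.20 |
| 4 | 725 | 4 | 3.7132 | 3.2931 | 1.12 |
| 5 | 14641 | 8 | 5.2506 | 4.7958 | 1.13 |
| 6 | 300125 | 8 | 6.7914 | 6.3060 | 1.16 |
| 7 | 20134393 | 16 | 8.4416 | 8.4090 | 0.07 |
| 8 | 282300416 | 16 | 10.0946 | 9.7292 | 0.83 |
| 9 | 9685993193 | 20 | 11.7727 | 11.4970 | 0.62 |
| 10 | 443952558373 | 20 | 13.4529 | 13.4095 | 0.09 |

**Theorem 2.** *Let $2\le p\le10$, let $f$ be given by (2), and suppose that $s_n\ge0$ and $\limsup s_n(\log n)^2\le\lambda<\infty$. Then every asymptotic MED satisfies*

$$
\limsup_{n\to\infty}\mathcal P_n(B)\le\rho_p\,e^{(p-1)\lambda/(2p)}\big\{a+\pi^p(\sigma+\sigma^{1/3})^p\big\}, \tag{3}
$$

*whereas*

$$
\mathcal P(B)\ge\frac a{1+a}\Big(\frac2\pi\arctan\sigma^{-1/3}\Big)^p. \tag{4}
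$$

*Consequently, if $\lambda<\lambda_p$, there are $a$ and $\sigma$, depending only on $p$ and $\lambda$, for which no subsequence of $\mathcal P_n$ converges to $\mathcal P$. This includes the case $s_n\equiv0$.*

### 4.2 Guarantees for Arbitrary Exponents

Some targets are reproduced correctly whatever the exponent. For the others, oversampling is bounded by a factor that depends only on the dimension.

**Theorem 3.** *Let $p\ge2$ and let $s_n\in[0,\infty]$ be arbitrary.*

*(a) Suppose that $f(x)=\prod_lf_l(x_l)$, where each $f_l$ is positive and continuous on $[0,1]$ and $f_l^{-1/2}$ is concave. Then the conclusions of Theorem 1 hold.*

*(b) There is a constant $C_p$, depending only on $p$, such that for every target and every asymptotic MED, each weak limit point $\mu$ of $\mathcal P_n$ satisfies $\mu\le C_p\mathcal P$.*

Part (a) includes the uniform distribution and products of log-uniform densities.

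## 5 A TWO-DIMENSIONAL EXAMPLE

Take $p=2$, $a=1/9$ and $\sigma=10^{-6}$ in (2). By (4), $\mathcal P(B)>0.098$. For every fixed $s>0$, the proportion of design points in $B$ tends to $\mathcal P(B)$. At $s=0$, however, (3) gives

$$
\limsup_{n\to\infty}\mathcal P_n(B)\le\frac{\sqrt5}{\pi}\Big(\frac19+0.001\Big)<0.080 .
$$

Thus the peak loses more than 18% of the points it should receive.

Now let $s_n=\lambda/(\log n)^2$. By (3), convergence still fails for $\lambda\le0.8$. Since $\sup f/\inf f<1.2\times10^{10}$, Theorem 1(b) gives convergence for $\lambda\ge105$. Both behaviors therefore occur for one target at the same order of $s_n$.

## 6 CONCLUSIONS

The exponent in the MED criterion may tend to zero without changing the limiting distribution, as long as it does so more slowly than $(\log n)^{-2}$. This holds in all dimensions. We have proved that the order is best possible only for $2\le p\le10$. The counterexample needs fields of small discriminant, and we do not know whether convergence can fail at $s=0$ for larger $p$. We have also not determined the critical constant, or the actual limit for the target (2). Finally, the results concern designs that are asymptotically optimal for (1), a property that greedy algorithms need not deliver.

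## SUPPLEMENTARY MATERIALS

All cubes are closed and axis-parallel, $|Q|$ denotes volume, and distances between sets are in the maximum norm.

### S1 Packing Bounds

Totally real fields exist in every degree, for example as subfields of cyclotomic fields. We view such a field $F$ of degree $p$ as a subset of $\mathbb R^p$ through its real embeddings. Then $H_0(x)$ is the absolute value of the field norm of $x$.

**Lemma 1.** *For every such $F$ and every $s\in[0,\infty]$, we have $(\operatorname{disc}F)^{-1/2}\le\Delta_0\le\Delta_s\le1$. For every $h>0$, each cube $Q$ contains an $(s,h)$-separated set of at least $\Delta_s|Q|/h$ points.*

*Proof.* The integers of $F$ form a $(0,1)$-separated lattice of covolume $(\operatorname{disc}F)^{1/2}$. Averaging over its translates gives $N_0(L)\ge L^p(\operatorname{disc}F)^{-1/2}$. Monotonicity in $s$ gives $N_0(L)\le N_s(L)\le N_\infty(L)\le(L+1)^p$. The last assertion follows by rescaling the inequality $N_s(L)\ge\Delta_sL^p$. ∎

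**Lemma 2.** *Suppose that $s_n\to s\in[0,\infty]$, possibly along a subsequence. Let $D_n$ be $n$-point designs with $\delta_n=\delta_{s_n}(D_n)>0$. Then, for every continuous $\varphi\ge0$,*

$$
\limsup\ n\delta_n\int\varphi\,d\mathcal P_n\le\Delta_s\int\varphi f .
$$

*Proof.* The design $D_n$ is $(s_n,\delta_n/\sup f)$-separated, so the bound $N_{s_n}(L)\le(L+1)^p$ gives $\delta_n=O(1/n)$.

Fix $L$. For large $n$ we have $N_{s_n}(L)\le N_s(L)$. Otherwise, compactness and the joint continuity of $H$ would produce an $(s,1)$-separated set of $N_s(L)+1$ points in $[0,L]^p$.

Let $Q\subset\mathcal X$ be a cube and let $M_Q=\sup_Qf$. If $M_Q=0$, then $D_n\cap Q$ is empty. Otherwise it is $(s_n,\delta_n/M_Q)$-separated. Cover $Q$ by $(1+o(1))M_Q|Q|/(\delta_nL^p)$ cubes of side $L(\delta_n/M_Q)^{1/p}$. Each contains at most $N_s(L)$ points of $D_n\cap Q$. Taking the infimum over $L$ gives

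$$
\limsup\ \delta_n\,\#(D_n\cap Q)\le\Delta_sM_Q|Q| .
$$

Multiply by $\sup_Q\varphi$, sum over the cells of a grid, and let the mesh tend to zero. ∎

Taking $\varphi=1$ shows that $\limsup n\delta^*_{n,s_n}\le\Delta_sI$. Moreover, if $s_n\to s$ and an asymptotic MED has $\mathcal P_n\to\mu$, then

$$
\liminf n\delta^*_{n,s_n}\ge\theta I\quad\Longrightarrow\quad\theta\mu\le\Delta_s\mathcal P. \tag{5}
$$

When $\theta=\Delta_s$, this forces $\mu=\mathcal P$, because both are probability measures.

### S2 Proof of Theorem 1

Every subsequence has a further subsequence along which $s_n\to s\in[0,\infty]$ and $\mathcal P_n$ converges weakly. By (5), it suffices to prove that $\liminf n\delta^*_{n,s_n}\ge\Delta_sI$ along any subsequence with $s_n\to s$.

**Step 1: Packing the cells.** Fix $\varepsilon\in(0,1)$. Take a fine grid, keep the cells on which $\inf f>0$, and shrink them slightly. This gives cubes $Q_1,\dots,Q_K$ and positive numbers $m_1,\dots,m_K,\gamma$ with the following properties:

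- The closed $\gamma$-neighborhoods $Q_k^+$ lie in $\mathcal X$ and are at distance at least $\gamma$ from one another.
- We have $f\ge m_k$ on $Q_k^+$.
- The sum $S=\sum_km_k|Q_k|$ is at least $(1-\varepsilon)I$.

These objects stay fixed as $n\to\infty$. Put $h=\Delta_sS/n$. By Lemma 1, there are $(s,h/m_k)$-separated sets $Y_k\subset Q_k$ with at least $n$ points in total. We will move these points, if necessary, so that uniformly over all pairs

$$
\sqrt{f(x)f(y)}\,H_{s_n}(x-y)\ge(1-o(1))h. \tag{6}
$$

Discarding surplus points and letting $\varepsilon\to0$ then completes the proof.

**Step 2: The case $s>0$.** Here $H_s$ is positive on the unit sphere, so $H_{s_n}/H_s\to1$ uniformly on $\mathbb R^p\setminus\{0\}$. This gives (6) within each $Y_k$. For points in different cubes, the left side of (6) is bounded below by a positive constant. No points need to be moved.

**Step 3: The case $s=0$ under (a).** Choose $1/p<\alpha<\beta<1/(p-1)$ and put $\ell=n^{-\beta}$. Writing $\{\cdot\}$ for the fractional part, define

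$$
T_k(t)=\ell\Big(\lfloor t/\ell\rfloor+\frac{2k-2+\{t/\ell\}}{2K}\Big),\qquad k=1,\dots,K .
$$

For all real $t,t'$ and all $j\ne k$,

$$
|T_k(t)-t|\le\ell,\qquad|T_k(t)-T_k(t')|\ge\frac{|t-t'|}{2K},\qquad|T_k(t)-T_j(t')|\ge\frac{\ell}{2K}. \tag{7}
$$

The first inequality holds because $T_k$ maps each interval $[i\ell,(i+1)\ell)$ into itself. The second holds because $T_k(t)-t/(2K)$ is nondecreasing. The third holds because consecutive slots are separated by gaps of length $\ell/(2K)$.

Apply $T_k$ to every coordinate of every point of $Y_k$. For large $n$, the images lie in $Q_k^+$. Consider a pair of points with difference $u$ before the move and $v$ after it.

Suppose first that the points come from different cubes. Then one coordinate of $v$ has size at least $\gamma$, and all have size at least $\ell/(2K)$. Since $\beta(p-1)<1$,

$$
nH_{s_n}(v)\ge nH_0(v)\ge n\gamma\Big(\frac{\ell}{2K}\Big)^{p-1}\to\infty ,
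$$

which gives (6).

Suppose next that both points come from $Y_k$, and put $r=(h/m_k)^{1/p}$, so that $H_0(u)\ge r^p$. If $|u_l|\ge n^{-\alpha}$ for all $l$, then (7) gives

$$
H_{s_n}(v)\ge H_0(v)\ge(1-2n^{\alpha-\beta})^pr^p,
$$

and (6) holds again.

In the remaining case, $|v_{l_0}|\le3n^{-\alpha}$ for some $l_0$. Put $t_l=\log(|v_l|/r)$ and $c=(\alpha-1/p)/2$. By (7), and because $r$ has order $n^{-1/p}$, for large $n$ we have

$$
\sum_lt_l\ge-p\log(2K),\qquad t_{l_0}\le-c\log n .
$$

The function $\chi(z)=e^z-1-z$ is nonnegative, and $\chi(-z)\ge\frac13\min(z^2,z)$ for $z\ge0$. Therefore

$$
\begin{aligned}
\frac1{s_n}\sum_l(e^{s_nt_l}-1)&=\sum_lt_l+\frac1{s_n}\sum_l\chi(s_nt_l)\\
&\ge-p\log(2K)+\tfrac13\min\{c^2s_n(\log n)^2,\ c\log n\}.
\end{aligned}
$$

By (a), the last expression is positive for large $n$. Hence $p^{-1}\sum_l(|v_l|/r)^{s_n}\ge1$, that is, $H_{s_n}(v)\ge h/m_k$. This proves (6).

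**Step 4: The case $s=0$ under (b).** Put $m=\inf f$, $M=\sup f$, $b=h/(4M\gamma)$ and $\tau=(1+\sqrt5)/2$. We use the classical bound

$$
\operatorname{dist}(j\tau,\mathbb Z)\ge\frac1{3j},\qquad j=1,2,\dots
$$

Indeed, if $i$ is the integer nearest to $j\tau$, then $1\le|i^2-ij-j^2|\le|i-j\tau|(\sqrt5j+\frac12)$.

For each point $(\xi_1,\xi_2)$ of $\bigcup_kY_k$, simultaneously move $\xi_1$ to a nearest element of $b(\mathbb Z+\tau\lfloor\xi_2/\gamma\rfloor)$ and $\xi_2$ to a nearest element of $b(\mathbb Z+\tau\lfloor\xi_1/\gamma\rfloor)$. For large $n$, points of $Y_k$ stay in $Q_k^+$. With $u$ and $v$ as before, $|v_l-u_l|\le b=O(1/n)$.

By symmetry, assume that $|u_1|\ge|u_2|$. Then $|u_1|\ge(h/M)^{1/2}$ for large $n$, so $v_1/u_1\to1$ uniformly. There are two possibilities.

- If $|u_1|<2\gamma$, the points come from the same cube. Then $|u_2|\ge h/(M|u_1|)\ge2b$, so $|v_2|\ge|u_2|/2\ge h/(2M|u_1|)$.
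- If $|u_1|\ge2\gamma$, the two values of $\lfloor\xi_1/\gamma\rfloor$ differ by an integer $j$ with $1\le j\le3|u_1|/(2\gamma)$. Then $|v_2|\ge b/(3j)\ge h/(18M|u_1|)$.

Thus every pair satisfies

$$
H_0(v)\ge(1-o(1))\frac{h}{18M}. \tag{8}
$$

If $|u_2|\ge(\log n)/n$, then $H_0(v)/H_0(u)\to1$ uniformly. This gives (6) within a cube. It also gives (6) between cubes, where $H_0(u)\ge\gamma(\log n)/n$.

If $|u_2|<(\log n)/n$, then $|v_2|\le2(\log n)/n$, and (8) gives $t=\log|v_1/v_2|\ge(1-o(1))\log n$. Choose $\lambda$ with $4\log(18M/m)<\lambda<\liminf s_n(\log n)^2$, and put $s'=\lambda/(\log n)^2$. For large $n$,

$$
H_{s_n}(v)\ge H_{s'}(v)=H_0(v)\{\cosh(s't/2)\}^{2/s'}\ge(e^{\lambda/4}-o(1))H_0(v).
$$

Together with (8), this gives $mH_{s_n}(v)\ge h$ for large $n$, and (6) follows. ∎

### S3 Proof of Theorem 2

We first compare the criterion with its value at $s=0$.

**Lemma 3.** *Let $f$ be any target and $p\ge2$. Suppose that $\limsup s_n(\log n)^2\le\lambda<\infty$ and $\liminf n\delta_{s_n}(D_n)>0$. Then*

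$$
\liminf\frac{\delta_0(D_n)}{\delta_{s_n}(D_n)}\ge e^{-(p-1)\lambda/(2p)} .
$$

*Proof.* We may assume that $s=s_n>0$. Let $u$ be the difference of two design points, and write $H_s(u)=e^{-L}$. Since $f$ is bounded, $0\le L\le\log n+O(1)$ uniformly over pairs. In particular, $sL\to0$.

For numbers $y_l\in[0,1]$ we have $\prod_ly_l\ge\sum_ly_l-(p-1)$. Taking $y_l=|u_l|^s$ gives

$$
\log H_0(u)\ge\frac1s\log\{pe^{-sL/p}-(p-1)\}=-L-\frac{p-1}{2p}sL^2+O(s^2L^3).
$$

The error term is $O(1/\log n)$, and the lemma follows. ∎

Lemma 1, applied to a cube on which $\inf f>0$, gives $\liminf n\delta^*_{n,0}>0$. Since $\delta_0\le\delta_{s_n}$, the case $\lambda=0$ of Lemma 3 proves the equivalence stated at the start of Section 4.

The next lemma bounds the number of points that a Cauchy peak can hold. It uses the classical Vandermonde bound for points on a circle.

**Lemma 4.** *Suppose that $x_1,\dots,x_\nu\in\mathbb R^p$ satisfy $\sqrt{g(x_i)g(x_j)}\,H_0(x_i-x_j)\ge h>0$ for all $i\ne j$. Then $\nu\le k-1+U_{p,k}/h$ for every integer $k\ge2$.*

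*Proof.* Assume that $\nu\ge k$. Write $x_{il}=\frac12+\sigma\tan(\pi z_{il})$ with $|z_{il}|<\frac12$. The identity $\cos\theta\cos\theta'(\tan\theta-\tan\theta')=\sin(\theta-\theta')$ turns the hypothesis into

$$
h\le\prod_{l=1}^p\frac{|\sin\pi(z_{il}-z_{jl})|}{\pi}\le|z_{ip}-z_{jp}|\prod_{l=1}^{p-1}\frac{|\sin\pi(z_{il}-z_{jl})|}{\pi}. \tag{9}
$$

Order the points by their last coordinate. There are $W=\nu-k+1$ windows of $k$ consecutive points. We take the geometric mean of (9) over all windows and all pairs within a window.

Fix $l<p$ and one window. Hadamard's inequality for the Vandermonde matrix of the $k$ numbers $\exp(2\pi\sqrt{-1}\,z_{il})$ gives

$$
\prod_{i<j}2|\sin\pi(z_{il}-z_{jl})|\le k^{k/2}.
$$

So each of the first $p-1$ coordinates contributes at most $k^{1/(k-1)}/(2\pi)$ to the geometric mean.

For the last coordinate, fix two positions in a window that are $d$ places apart, and slide the window. The resulting $W$ differences sum to at most $d$, because each gap between consecutive points is counted at most $d$ times and the gaps sum to at most one. Their geometric mean is therefore at most $d/W$. There are $k-d$ such pairs of positions, and $\prod_{d=1}^{k-1}d^{\,k-d}=\prod_{j=1}^{k-1}j!$. Multiplying the contributions gives $h\le U_{p,k}/W$. ∎

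Now let $D_n$ be an asymptotic MED for (2). Since $f\ge1$, Lemma 1 gives $n\delta^*_{n,s_n}\ge(\operatorname{disc}F)^{-1/2}$. By Lemma 3,

$$
\liminf n\delta_0(D_n)\ge(\operatorname{disc}F)^{-1/2}e^{-(p-1)\lambda/(2p)}. \tag{10}
$$

On $B$ we have $1/g\le\pi^p(\sigma+\sigma^{1/3})^p$. Hence $f\le a'g$ on $B$, where $a'=a+\pi^p(\sigma+\sigma^{1/3})^p$. Lemma 4 applies to $D_n\cap B$ with $h=\delta_0(D_n)/a'$, and yields

$$
\mathcal P_n(B)\le\frac{k-1}n+\frac{a'U_{p,k}}{n\delta_0(D_n)} .
$$

Together with (10), this proves (3). Inequality (4) follows from $I\le1+a$ and direct integration of $g$ over $B$.

If $\lambda<\lambda_p$, choose $a>0$ with $(1+a)\rho_pe^{(p-1)\lambda/(2p)}<1$. For small enough $\sigma$, the right side of (3) is then strictly less than that of (4). Since $\mathcal P(\partial B)=0$, no subsequence of $\mathcal P_n$ converges weakly to $\mathcal P$. ∎

### S4 Proof of Theorem 3

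**Part (a).** Pass to a subsequence with $s_n\to s$. Steps 1 and 2 of Section S2 cover $s>0$. For $s=0$, by (5) and monotonicity in $s$, it suffices to show that $n\delta^*_{n,0}\ge\Delta_0I$.

Normalize each $f_l$ to have integral one, and let $\Phi_l$ be its distribution function. Given $t<t'$, let $\omega$ be the linear function that agrees with $f_l^{-1/2}$ at $t$ and $t'$. By concavity,

$$
\Phi_l(t')-\Phi_l(t)\le\int_t^{t'}\omega^{-2}=\sqrt{f_l(t)f_l(t')}\,(t'-t).
$$

By Lemma 1, $\mathcal X$ contains a $(0,\Delta_0/n)$-separated set of $n$ points. Its preimage under the coordinatewise map $(\Phi_1,\dots,\Phi_p)$ has $\delta_0\ge\Delta_0/n$, as required.

**Part (b).** We use the number field version of the familiar separation of Farey fractions. Fix a totally real field $F$ of degree $p$ with ring of integers $\mathcal O$, and write $\mathrm N$ for the norm of an ideal. For $x\in F$, let $\mathfrak d(x)=\{b\in\mathcal O:bx\in\mathcal O\}$ be its denominator ideal, and put $w(x)=\mathrm N\mathfrak d(x)$. If $x\ne y$, then $(x-y)\mathfrak d(x)\mathfrak d(y)$ is a nonzero integral ideal, so

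$$
w(x)w(y)H_0(x-y)\ge1. \tag{11}
$$

We count the points with $w(x)\le T$ in a fixed cube $Q$. For a nonzero integral ideal $\mathfrak a$, the points whose denominator divides $\mathfrak a$ form the lattice $\mathfrak a^{-1}$. After scaling by $(\mathrm N\mathfrak a)^{1/p}$, this lattice has covolume $(\operatorname{disc}F)^{1/2}$ and no nonzero vector of maximum norm below one. By Mahler's compactness theorem, the scaled lattices have bases of uniformly bounded length. Hence

$$
\#(\mathfrak a^{-1}\cap Q)=\frac{|Q|\,\mathrm N\mathfrak a}{\sqrt{\operatorname{disc}F}}+O\big((\mathrm N\mathfrak a)^{1-1/p}\big).
$$

The number of integral ideals of norm at most $t$ is asymptotic to $Rt$, where $R>0$ is the residue at one of the Dedekind zeta function $\zeta_F$. Partial summation gives

$$
A(t):=\sum_{\mathrm N\mathfrak a\le t}\#(\mathfrak a^{-1}\cap Q)\sim\frac{R|Q|t^2}{2\sqrt{\operatorname{disc}F}},
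$$

and $A(t)=O(t^2)$ uniformly for $t>0$. Let $\mu_F$ be the Möbius function on ideals. By Möbius inversion and dominated convergence,

$$
\#\{x\in F\cap Q:w(x)\le T\}=\sum_{\mathfrak b}\mu_F(\mathfrak b)A\Big(\frac T{\mathrm N\mathfrak b}\Big)\sim\kappa|Q|T^2,
\qquad\kappa=\frac{R}{2\zeta_F(2)\sqrt{\operatorname{disc}F}} .
$$

Take $Q_k$, $m_k$ and $S$ from Step 1 of Section S2, and put $h=(1-\varepsilon)\kappa S/n$. In each $Q_k$, select all $x\in F$ with $w(x)\le(m_k/h)^{1/2}$. For large $n$, this gives at least $n$ points. By (11), every selected pair satisfies $\sqrt{f(x)f(y)}\,H_0(x-y)\ge h$, whether or not the two points lie in the same cube.

Letting $\varepsilon\to0$ gives $\liminf n\delta^*_{n,s_n}\ge\kappa I$. Given a limit point $\mu$, pass to a subsequence along which $\mathcal P_n\to\mu$ and $s_n\to s$. Since $\Delta_s\le1$, (5) gives $\mu\le\mathcal P/\kappa$. We may therefore take $C_p=1/\kappa$. ∎
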